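# Sharp Generalization Bounds for Wasserstein GANs on Unknown Manifolds with Finitely Many Fake Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian bounds of Mbacke, Clerc and Germain train and certify a generator through the expected Wasserstein distance between real and fake samples. With $n$ real samples on a $d$-dimensional manifold, this risk is at least of order $n^{-1/d}$ for every regular generator, and existing guarantees for its minimizer stop at that level. We show that the minimizer is much more accurate once slightly more fake samples are drawn. For $d\ge6$, $m\ge n$ fake samples and an unrestricted Lipschitz critic, its Wasserstein error is at most $n^{-2/d}+n^{-1/d}\sqrt{n/m}$, up to logarithms. The data may lie on any unknown smooth closed connected manifold, and the generator class may be infinite-dimensional. The exponent $2/d$ is sharp for every such data distribution: curvature forces an error of this order in a one-parameter model, however many fake samples are drawn.

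## 1. Introduction

A Wasserstein GAN (Arjovsky et al., 2017) fits a generator by minimizing its Wasserstein distance to the training set. In intrinsic dimension $d\ge3$, the training set is itself at distance about $n^{-1/d}$ from the true distribution (Dudley, 1969). This fact is often read as a failure of the Wasserstein objective to generalize (Arora et al., 2017).

**Motivation.** Mbacke et al. (2023) showed that the objective stays close to its expectation at a dimension-free rate, even when every 1-Lipschitz critic is allowed. Most of its size is therefore a deterministic bias, and a bias harms learning only to the extent that it varies between generators. This raises two questions. How accurate is the generator that their objective selects? And can one profit from additional fake samples, which bring no gain in their analysis? We address both questions under a smooth form of the manifold assumption.

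### 1.1. Notations and Preliminaries

The training set $S=\{y_1,\dots,y_n\}$ is an iid sample from $P^*$ on $\mathbb R^D$, with empirical measure $P_n^*$. We write $W_1$ for the Wasserstein distance with Euclidean cost.

**Generators.** The latent space $\mathcal Z$ is any compact connected smooth Riemannian $d$-manifold without boundary. It carries a distribution $P_{\mathcal Z}$ with smooth positive density. A generator $g:\mathcal Z\to\mathbb R^D$ induces $P^g=g\sharp P_{\mathcal Z}$. Let
$$\mathcal G_K=\{g:\ \|g\|_{C^4}\le K,\ \ |g(z)-g(z')|\ge d_{\mathcal Z}(z,z')/K\ \text{ for all }z,z'\}.$$
We assume throughout that $P^*=P^{g^*}$ for some smooth $g^*\in\mathcal G_K$, and put $M=g^*(\mathcal Z)$. Every smooth positive density on a closed connected submanifold arises in this way. The learner does not know $M$, and $P^g$ is typically singular with respect to $P^*$.

**Empirical risk.** If $P^g_m$ is the empirical measure of an iid sample $S_g$ of size $m$ from $P^g$, set
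$$\mathcal W_m(g)=\mathbb E_{S_g}W_1(P_n^*,P_m^g),\qquad \mathcal W_\infty(g)=W_1(P_n^*,P^g).$$
The case $m=n$ is the risk of Mbacke et al. with critic family $\mathrm{Lip}_1$. We also set
$$r=n^{-1/d},\qquad \psi(x)=\frac{x^2}{r+x}.$$
The function $\psi$ is convex and increasing, and $\psi(x)\le y$ implies $x\le y+\sqrt{ry}$.

### 1.2. Related Works

Analyses of WGANs with the full Lipschitz critic pass through $W_1(P^*,P_n^*)$ and give the rate $n^{-1/d}$ (Schreuder et al., 2021; see also Biau et al., 2021). Faster, minimax rates are known for other procedures. These smooth the data (Niles-Weed and Berthet, 2022; Divol, 2022) or restrict the critics (Stéphanovitch et al., 2024, whose manifold model is close to ours). Our subject is the Wasserstein objective itself.

In statistics, the minimizers of $\mathcal W_\infty$ and $\mathcal W_m$ are the minimum and minimum expected Wasserstein estimators. Bernton et al. (2019) prove consistency and obtain the rate in dimension one. They leave open both the multivariate rate and the dependence on $m$, and tentatively suggest a bias of order $n^{-1/d}$. Stanczuk et al. (2021) show experimentally that batch Wasserstein losses can favor shrunken distributions.

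Our proof borrows ideas from several areas:

- level-set truncation from Stampacchia (1965);
- dyadic splitting of a sample from Ajtai et al. (1984);
- massive regularization and sensitivity estimates from stochastic homogenization (Gloria and Otto, 2011).

Large-scale regularity for random matching has been developed for strictly convex costs (Goldman et al., 2021, 2026). Feng (2026) applies the Efron–Stein inequality to the potential of the quadratic cost on the flat torus, and Lemma A.8 is in the same spirit. The distance cost is not strictly convex, so we need other arguments to control how far mass travels.

### 1.3. Our Contributions

We prove that the *excess* empirical risk of a generator controls its true error down to the scale $n^{-2/d}$, uniformly over $\mathcal G_K$. This gives rates for empirical risk minimizers and for PAC-Bayesian posteriors. We show that $m=n^{1+2/d}$ fake samples suffice to reach this scale. Finally, we prove a matching lower bound at every true distribution.

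## 2. PAC-Bayesian Bounds for Wasserstein Models

Let $\Delta$ be the diameter of a set containing all the supports. Fix a prior $\pi$ and $\lambda>0$. Mbacke et al. (2023) prove that, with probability at least $1-\delta$, posteriors $\rho$ equivalent to $\pi$ satisfy
$$\mathbb E_{g\sim\rho}W_1(P^*,P^g)\le\mathbb E_{g\sim\rho}\mathcal W_n(g)+\frac{\mathrm{KL}(\rho\|\pi)+\log\frac1\delta}{\lambda}+\frac{\lambda\Delta^2}{4n}.\tag{1}$$
The resulting training objective, written with $m$ fake samples, is minimized by the Gibbs posterior
$$d\hat\rho\propto e^{-\lambda\mathcal W_m(g)}d\pi.$$

For $g\in\mathcal G_K$, the $t$-neighborhood of $S$ has $P^g$-mass $O(nt^d)$. Hence $\mathcal W_m(g)\ge cr$, and (1) cannot certify an error of smaller order, even for $g^*$. To go further, we must compare the risks of different generators to a precision much finer than their size.

## 3. Sharp Bounds for Wasserstein Generative Models

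### 3.1. Upper bounds

**Theorem 3.1.** *Let $d\ge6$. There is a constant $C$, depending only on $\mathcal Z,P_{\mathcal Z},g^*$ and $K$, such that the following holds with $\Lambda=C(\log n)^C$ for all $3\le n\le m\le\infty$.*

*(i) The random variable*
$$Z=\sup_{g\in\mathcal G_K}\Big\{\tfrac1\Lambda\,\psi\big(W_1(P^*,P^g)\big)-\mathcal W_m(g)+\mathcal W_m(g^*)\Big\}$$
*satisfies $\mathbb EZ\le\Lambda(r^3+rn/m)$.*

*(ii) For every $\delta\in(0,1)$, with probability at least $1-\delta$, all probability measures $\rho$ on $\mathcal G_K$ satisfy*
$$\tfrac1\Lambda\,\psi\Big(\mathbb E_{g\sim\rho}W_1(P^*,P^g)\Big)\le\mathbb E_{g\sim\rho}\mathcal W_m(g)-\mathcal W_m(g^*)+\Lambda\Big(r^3+\frac{rn}m\Big)+\Delta\sqrt{\frac{2\log(1/\delta)}n}.$$

Part (ii) includes Dirac posteriors and has no KL term. Note that $n^{-1/2}\le r^3$ when $d\ge6$.

*Proof Idea.* We first show that the optimal critic is within about $r$ of its mean, uniformly on $M$. We then reweight $P^*$ by a deterministic density $q$, chosen to force this mean to be small. The optimal transport from $qP^*$ to the sample then moves every point by about $r$ at most.

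Next, we compare this transport with the one for the uniform measure on a torus, whose mean displacement vanishes by symmetry. The comparison uses charts that preserve measure and are conformal up to second order. Conformal distortion is nearly harmless, since multiplying a cost by a constant does not change its optimal maps. It follows that $qP^*$ is within about $r^2$ of $P^*$.

Finally, we tilt the optimal critic by $t$ times a witness for $W_1(P^*,P^g)$. The tilt gains about $t\,W_1(P^*,P^g)$. It loses only about $rt^2$, because few points are nearly indifferent between two samples. Optimizing $t$ produces $\psi$. The full proof is in Appendix A. $\square$

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, let $\hat g$ and $\alpha$ be given by either of the following.*

*(i) $\hat g\in\mathcal G\subseteq\mathcal G_K$ minimizes $\mathcal W_m$ over $\mathcal G$ up to an error $\gamma$, and $\alpha=\gamma+\inf_{g\in\mathcal G}W_1(P^*,P^g)$.*

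*(ii) $\hat g$ is drawn from the Gibbs posterior for a prior $\pi$ on $\mathcal G_K$, and $\alpha=\inf_\rho\{\mathbb E_{g\sim\rho}W_1(P^*,P^g)+\mathrm{KL}(\rho\|\pi)/\lambda\}$.*

*Then, after enlarging $C$,*
$$\mathbb E\,W_1(P^*,P^{\hat g})\le\Lambda\Big(n^{-2/d}+n^{-1/d}\sqrt{n/m}+\sqrt{r\alpha}+\alpha\Big).$$

### 3.2. A lower bound at every distribution

**Theorem 3.3.** *Let $d\ge3$. For every $P^*$ as in Section 1.1, there are a smooth normal vector field $V$ on $M$ and constants $a_0,c>0$ with the following property. Consider the smooth embeddings*
$$g_a=g^*+aV\circ g^*,\qquad 0\le a\le a_0.$$
*For all large $n$ and all $n\le m\le\infty$, any minimizer $\hat a$ of $\mathcal W_m(g_a)$ satisfies*
$$\mathbb E\,W_1(P^*,P^{g_{\hat a}})\ge c\,n^{-2/d}.$$

The reason is geometric. A closed submanifold of $\mathbb R^D$ is strictly convex in some normal direction somewhere. Moving that region inward brings fake points closer to the real ones.

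### 3.3. Rate of convergence

For well-specified models with $d\ge6$ and $m\ge n^{1+2/d}$, the upper and lower bounds match up to logarithms. The rate is $n^{-2/d}$, the square of the error of the training set. Enlarging the model from the one-parameter family of Theorem 3.3 to a whole class $\mathcal G_K$ containing it does not worsen the exponent.

The same upper bound holds for the Gibbs posterior with $\lambda=\sqrt n$, the choice that gives the best rate in (1), when the model is finite-dimensional and Lipschitz in its parameter and the prior density is bounded below near the truth. Indeed, in that case $\alpha=O(n^{-1/2}\log n)$.

## 4. Conclusion and Future Works

On smooth closed manifolds, the Wasserstein objective learns at rate $n^{-2/d}$ with slightly more fake samples than real ones, and curvature prevents a better general guarantee.

Several questions remain open. At $m=n$, our lower bound applies but our upper bound does not improve on $n^{-1/d}$. We do not know whether the term $r\sqrt{n/m}$ is necessary. The upper bound does not cover $d\le5$, boundaries or degenerate generators, and its constants are not explicit enough for numerical certificates.

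## A. Proofs

### A.1. Preliminaries

**Conventions.** Write $P=P^*$ and $\mu=P_n^*$. Integrals and norms are with respect to $P$ unless indicated otherwise. Constants $c,C$ may change from line to line. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le C(\log n)^Cb$. We may assume that $n$ is large.

An event is *negligible* if its probability decays faster than every power of $n$. All the quantities below are bounded by powers of $n$, so we discard such events when taking expectations.

Balls are Euclidean balls intersected with $M$. We write $CB$ for a concentric dilate of $B$, $\langle v\rangle_B$ for the mean of $v$ on $B$, and $\operatorname{osc}_Bv=\sup_Bv-\inf_Bv$. We use the Poincaré and Sobolev inequalities on $M$, with $2^*=2d/(d-2)$.

**Regular samples.** Let $\tau_0=r\log n$. Partition $M$ into pieces of diameter at most $\tau_0$ and mass of order $\tau_0^d$. A sample is *regular* if $\frac34P\le\mu\le\frac54P$ on each piece, in total mass. By Chernoff's bound, irregularity is negligible. A regular sample has $\tilde O(1)$ points in any ball of radius $\tilde O(r)$.

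**Averaging.** Let $\mathcal B_\tau$ consist of the balls of radius $\tau$ centered on a maximal $\tau/4$-separated set. Take a subordinate smooth partition of unity with $|\nabla\varphi_B|\le C/\tau$, and put $A_\tau v=\sum_B\varphi_B\langle v\rangle_B$. On each $B\in\mathcal B_\tau$,
$$|v-A_\tau v|\le\operatorname{osc}_{CB}v,\qquad|\nabla A_\tau v|\le\frac C\tau\big\langle|v-\langle v\rangle_{CB}|\big\rangle_{CB}.\tag{2}$$

**Optimal critics.** Call $q$ *admissible* if $\frac12\le q\le\frac32$ and $\int q=1$. Let $f$ be a 1-Lipschitz maximizer of $\int f\,d(qP-\mu)$. The source has no atoms and the target is finite, so there is an optimal map $T$ from $qP$ to $\mu$. We choose it measurably. Define the *slack*
$$s(x,y)=|x-y|+f(y)-f(x)\ge0.$$
Duality and continuity give $f(x)=\min_{y\in S}\{|x-y|+f(y)\}$, and we may take $s(x,Tx)=0$ everywhere.

The difference $u$ of two optimal critics satisfies $u=u\circ T$ almost everywhere. It is continuous and takes finitely many values, so it is constant. Thus $f$ is unique once $\int f$ is fixed to a deterministic value. Write $\bar f=\mathbb Ef$.

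**Lemma A.1.** *Let $S$ be regular, and let $B$ have radius $\tau$ with $r\le\tau\lesssim r$. Suppose that $\operatorname{osc}_{CB}v\lesssim r$ and that, for some function $e\ge0$ and number $\epsilon\ge0$,*
$$v(x)-v(x')\le e(x)+s(x',Tx)+\epsilon|x-x'|\quad\text{for }x,x'\in CB,\ |x-x'|\le r.\tag{3}$$
*Then $\langle|v-\langle v\rangle_B|\rangle_B\lesssim\sqrt{r\langle e\rangle_{CB}}+\epsilon r$.*

*Proof.* Work in a chart where $B\subseteq B'\subseteq2B'\subseteq CB$ for a coordinate ball $B'$. The function $|\cdot-Tx|+f(Tx)$ touches $f$ from above at $x$. Squared distances have bounded second derivatives, and $\sqrt{a^2+b}\le a+b/(2a)$. Hence, for almost every $x$,
$$s(x+h,Tx)\le f(x)+\nabla f(x)\cdot h-f(x+h)+\frac{C|h|^2}{\operatorname{dist}(x,S)}.$$
Integrate against a smooth cutoff $\zeta$ equal to one on $B'$ and supported in $\frac32B'$. With $x_0$ the center of $B'$, the terms containing $f$ give
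$$\int(f(x)-f(x_0))\,[\zeta(x)-\nabla\zeta(x)\cdot h-\zeta(x-h)]\,dx\le C|h|^2\tau^{d-1}.$$
By regularity, the last term gives $\tilde O(|h|^2\tau^{d-1})$.

Now join two points of $B'$ by $k\ge C\tau/r$ equal steps. Apply (3) to each step and average over both endpoints. This yields
$$\langle|v-\langle v\rangle_B|\rangle_B\lesssim k\langle e\rangle_{CB}+r/k+\epsilon r.$$
If $\langle e\rangle_{CB}\le r$, optimize over $k$. Otherwise use $\operatorname{osc}_{CB}v\lesssim r$. $\square$

We record one way in which (3) arises. Let primes refer to a second sample with the same $q$, and put $u=f-f'$. Then $u(y)-u(x)=s(x,y)-s'(x,y)$. Consequently, if $v$ is a nondecreasing 1-Lipschitz function of $u$, then (3) holds with $\epsilon=0$ and $e=v\circ T'-v\circ T$. Moreover,
$$v\circ T\le v\le v\circ T',\qquad\int e\le2\int eq=2\int v\,d(\mu'-\mu).\tag{4}$$

### A.2. Concentration of the optimal critic

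**Lemma A.2.** *Suppose two regular samples can be labeled so that $(\frac1n\sum_i|y_i-y_i'|^{d/2})^{2/d}\le b$. Then $\operatorname{osc}_M(f-f')\lesssim r+\sqrt{b/r}$.*

*Proof.* Shift $u=f-f'$ to have median zero, and let $G(t)=P(u>t)$. For $t\ge H\ge C\tau_0$, put $v=\min\{(u-t)_+,H\}$. Lemma A.1, (2) and (4) give
$$\|\nabla A_{\tau_0}v\|_2^2\lesssim\frac1{rn}\sum_{i:\,u(y_i')>t}|y_i-y_i'|\le\frac{Cb}r\,G(t-H)^{1-2/d}.$$
The last step uses Hölder's inequality, regularity, and the fact that $u$ is 2-Lipschitz.

The function $A_{\tau_0}v$ vanishes on $\{u\le0\}$ and equals $H$ on $\{u>t+2H\}$. By Sobolev's inequality,
$$H^2G(t+2H)^{1-2/d}\lesssim(b/r)\,G(t-H)^{1-2/d}.$$
The implicit constant does not depend on $H$. Thus some $H\lesssim r+\sqrt{b/r}$ gives $G(t+3H)\le G(t)/2$ for all $t\ge0$. After $C\log n$ steps, $G$ is smaller than the mass of any ball of radius $r$. Hence $\max u\le CH\log n+2r$. Exchanging the samples bounds $-u$. $\square$

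**Lemma A.3.** *$P$ is a Lipschitz image of the uniform measure on $[0,1]^d$.*

*Proof.* We use three published facts.

1. On a compact connected piecewise linear (PL) manifold, two measures of equal mass, each with a positive constant density on every simplex of some triangulation, are related by a PL homeomorphism (Kuperberg, 1996).
2. The ball and the cube are related by a bi-Lipschitz map with constant Jacobian (Griepentrog et al., 2008). By the first fact, so are the ball and the simplex.
3. A positive Hölder density on the closed ball is the image of a constant density under a $C^1$ diffeomorphism fixing the boundary (Dacorogna and Moser, 1990).

Take a smooth triangulation of $M$. By the last two facts, each simplex has a bi-Lipschitz reparametrization, unchanged on its boundary, in which $P$ has constant density. Glue the simplices only along the facets of a spanning tree of the dual graph. The result is a PL ball with a Lipschitz map onto $M$. Apply the first fact to this ball. $\square$

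**Lemma A.4.** *Let $\mathcal A$ be a set of unordered samples with probability at least $1/4$. Outside a negligible event, uniformly in $\mathcal A$, some $S'\in\mathcal A$ can be labeled so that $(\frac1n\sum_i|y_i-y'_i|^{d/2})^{2/d}\lesssim r^3$.*

*Proof.* By Lemma A.3, it suffices to treat the cube. We generate the sample from a standard Gaussian vector $\gamma$.

*Construction.* Take a complete binary tree whose root has size $n$. A node of size $k$ has children of sizes $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. Stop when the sizes are of order $\log^4n$. Each node outputs $k$ points of the unit cube.

At a leaf, each coordinate is $\mathsf N(\gamma_i)$ for a fresh Gaussian $\gamma_i$, where $\mathsf N$ is the normal distribution function.

An internal node acts on one coordinate $j$, which cycles with the depth. From a fresh Gaussian it generates $\beta\sim\mathrm{Beta}(k_1,k_2+1)$ by the quantile transform. Let $1-a$ be the largest $j$th coordinate output by its left child. The node applies
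$$x_j\mapsto\frac{\beta x_j}{1-a}\quad\text{to the left points},\qquad x_j\mapsto\beta+(1-\beta)x_j\quad\text{to the right points}.$$
The variable $\beta$ has the law of the $k_1$th order statistic of $k$ uniforms. By induction, every node outputs an unordered iid uniform sample.

The negative log-density of $\beta$ has second derivative at least $k/2$. By the contraction theorem of Caffarelli (2000), its quantile transform is $\sqrt{2/k}$-Lipschitz.

Let $\Omega$ be the set where $\|\gamma\|_\infty\le\log n$ and $a\le(\log n)^2/k$ at every node. Its complement is negligible. On $\Omega$, every scaling factor is $\frac12(1+O(k^{-1/2}\log n))$. These errors are summable along a branch. So the map from the coordinates of a node of size $k$ to those of the root is $C(k/n)^{1/d}$-Lipschitz.

*Sensitivity.* Fix $\gamma,\gamma'\in\Omega$. For a node $\mathsf v$, let $D_{\mathsf v}$ be the Euclidean norm of $\gamma-\gamma'$ restricted to its subtree. Then $|\beta-\beta'|\le Ck^{-1/2}D_{\mathsf v}$.

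To control $a$, let $a_j(\mathsf v)$ be one minus the largest $j$th coordinate output by $\mathsf v$. If $\mathsf v$ acts on $j$, this equals $1-\beta$ times its value at the right child. Otherwise it is the minimum of its values at the two children. At the leaves, $\log(1-\mathsf N)$ is $C\log n$-Lipschitz on $[-\log n,\log n]$. Therefore $|\log a-\log a'|\lesssim D_{\mathsf v}$, and so $|a-a'|\lesssim D_{\mathsf v}/k$.

It follows that the affine maps at $\mathsf v$ change by $\tilde O(k^{-1/2}D_{\mathsf v})$ on the unit cube. So do the outputs of a leaf, since there $k\lesssim1$. By telescoping, each point moves by
$$\tilde O\Big(\sum_{\mathsf v}(k/n)^{1/d}k^{-1/2}D_{\mathsf v}\Big),$$
where the sum runs over its branch.

The subtrees at one depth are disjoint, and $d/2\ge2$. That depth therefore contributes
$$\tilde O\big((k/n)^{3/d}k^{-1/2}|\gamma-\gamma'|\big)\lesssim r^3|\gamma-\gamma'|$$
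to the normalized $\ell^{d/2}$ norm. Here we used $d\ge6$. There are $O(\log n)$ depths.

Finally, by Gaussian concentration, outside a negligible event $\gamma$ is within $\log n$ of a point of $\Omega$ whose output lies in $\mathcal A$. $\square$

**Proposition A.5.** *There are a deterministic admissible $q$, a deterministic normalization of $\int f$, and a radius $\tau_0\le R\lesssim r$ such that*
$$1-q=\max\{-\tfrac12,\min\{\bar f/r,\tfrac12\}\},\qquad\|\bar f\|_\infty\le R.\tag{5}$$
*Outside a negligible event, $\|f\|_\infty\le R/2$ and $|Tx-x|\le R$ for all $x$.*

*Proof.* Let $q$ be the unique admissible minimizer of the strictly convex functional
$$\mathbb EW_1(\mu,qP)+\frac r2\int(q-1)^2.$$
By uniqueness of the critic, the derivative of the first term is $\bar f$. The first-order condition gives the identity in (5), after the Lagrange multiplier is absorbed into the normalization of $f$. Since $\int q=1$, the function $\bar f$ vanishes somewhere, and so $|f|\le C$.

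Fix $x$. Apply Lemmas A.4 and A.2 to the regular samples for which $f(x)$ is at most its median, and then to those for which it is at least its median. A union bound over an $r$-net gives $\|f-\bar f\|_\infty\le R_0\lesssim r$ outside a negligible event.

Let $t\ge R_0+r$. Then $q=1/2$ on $\{f>t\}$. Comparing $f$ with the critic $\min(f,t)$ gives $\int(f-t)_+\,d(qP-\mu)\ge0$. With $I(t)=\int(f-t)_+$, regularity yields
$$\tfrac34I(t+\tau_0)\le\tfrac12I(t).$$
Likewise, comparison with $\max(f,-t)$ gives $\frac32I_-(t)\le\frac54I_-(t-\tau_0)$ for $I_-(t)=\int(-t-f)_+$.

After $C\log n$ steps, both integrals are below $r^{d+1}$. Since $f$ is 1-Lipschitz, $\|f\|_\infty\lesssim r$. Finally, $|Tx-x|=f(x)-f(Tx)$. $\square$

From now on $q$ is this density. We work on the event where $S$ is regular and the conclusions of Proposition A.5 hold. From (5),
$$r^2(q-1)^2+\bar f^{\,2}\lesssim r\,\bar f(1-q).\tag{6}$$

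### A.3. Local estimates

Put $\mathcal B=\mathcal B_R$, $A=A_R$, and
$$\mathcal O(v)^2=\sum_{B\in\mathcal B}P(B)(\operatorname{osc}_Bv)^2.$$
Replacing $\operatorname{osc}_B$ by $\operatorname{osc}_{CB}$ changes $\mathcal O$ by at most a constant factor. From (2), Sobolev's inequality and $\ell^2\subset\ell^{2^*}$,
$$\|v-Av\|_2+R\|\nabla Av\|_2+R\inf_{a\in\mathbb R}\|v-a\|_{2^*}\le C\,\mathcal O(v).\tag{7}$$

**Lemma A.6.** *Let $B\in\mathcal B$. Assume the hypotheses of Lemma A.1 on a sufficiently large dilate $CB$, with $e\lesssim r$. Suppose some $u:S\to\mathbb R$ satisfies both of the following there:*

- *$|v-u\circ T|\le e+C\epsilon R$;*
- *each $v(x)$ is within $C\epsilon R$ of the interval spanned by $\{u(y):y\in S,\ |y-x|\le CR\}$.*

*Then $\operatorname{osc}_Bv\lesssim\sqrt{r\langle e\rangle_{CB}}+\epsilon r$.*

*Proof.* Each cell $T^{-1}(y)$ has mass at least $2/(3n)$ and lies within $R$ of $y$. Apply Lemma A.1 to a dilate $B_1$ containing all the relevant cells. Averaging the first hypothesis over the cell of $y$ bounds $|u(y)-\langle v\rangle_{B_1}|$ by the stated quantity. The second hypothesis transfers the bound to $v$. $\square$

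**Lemma A.7.** *Fix $C_1\ge5$. For $t\ge0$, let*
$$\Gamma_t(x)=\max\{t|y-Tx|-s(x,y):\ y\in S,\ |y-x|\le C_1R\}.$$
*Then $\langle\Gamma_t\rangle_B\lesssim rt(t+r)$ for $B\in\mathcal B$. Consequently, any $T':B\to S$ with $|T'x-x|\le C_1R$ satisfies*
$$\langle|T'-T|\rangle_B\lesssim\sqrt{r\langle s(x,T'x)\rangle_B}+r^2.\tag{8}$$

*Proof.* Fix distinct sample points $y,y'$ within $CR$ of $B$, and put $b=|y-y'|$. On the cell of $y$, the slack $s(x,y')$ equals $|x-y'|-|x-y|$ plus a constant. We bound the volume on which it lies in $[0,tb]$.

Let bars denote projection onto the tangent space at $y$. Locally, $M$ is a graph of slope $O(R)$ over that space. So $|x-y'|-|\bar x-\bar y'|$ is $O(R)$-Lipschitz in $y'$, and
$$|x-y'|-|x-y|=|\bar x-\bar y'|-|\bar x-\bar y|+O(Rb).$$
On the sphere $|\bar x-\bar y|=\tau$, regard $|\bar x-\bar y'|$ as a function of the cosine of the angle at $\bar y$. Its derivative has absolute value at least $c\tau b/R$. This cosine has a bounded density because $d\ge3$. Hence the relevant fraction of the sphere is at most $C(t+R)R/\tau$.

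Integrating over $\tau\le CR$ gives volume at most $C(t+R)R^d$. On this set the pair contributes at most $CtR$ to $\Gamma_t$, and there are $\tilde O(1)$ pairs. This proves the first claim. For (8), use $t|T'x-Tx|\le s(x,T'x)+\Gamma_t(x)$ and optimize $t$. $\square$

Define the Hilbert seminorm
$$\|u\|_{-1}=\sup\Big\{\int u\phi:\ \int\phi=0,\ \|\nabla\phi\|_2\le1\Big\}.$$

**Lemma A.8.** *$\mathbb E\|f-\bar f\|_{-1}^2\lesssim r^4$.*

*Proof.* Resample one point, and shift $u=f-f'$ to have median zero, so that $|u|\le2R$. For $0<t\le2R$, let $v=\min(u_+,t)$. In (4) we then have $\int e\le2t/n$.

Lemma A.6, with the values of $v$ at the sample points, applies to every ball at distance more than $CR$ from the new point. On the $O(1)$ remaining balls, $\operatorname{osc}v\le t$. Thus $\mathcal O(v)^2\lesssim rt/n$.

Since $v$ vanishes on half of $M$, (7) gives $\|v\|_{2^*}^2\lesssim t/(nr)$. Exchanging the two samples, we conclude that
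$$P(|u|\ge t)\lesssim\min\{1,\ n^{-1}(r/t)^{d/(d-2)}\}.$$
Let $p=2d/(d+2)$. As $d\ge6$, we have $p\ge d/(d-2)$, and integration gives $\|u\|_p^p\lesssim r^p/n$. By the dual Sobolev inequality,
$$\|u\|_{-1}^2\le C\|u\|_p^2\lesssim r^4/n.$$
The Efron–Stein inequality in Hilbert space finishes the proof. $\square$

Since $\int(f-\bar f)=0$, there is a random gradient field $J$ with
$$\int(f-\bar f)\phi=\int J\cdot\nabla\phi\quad\text{for all smooth }\phi,\qquad\mathbb E\|J\|_2^2\lesssim r^4.\tag{9}$$

### A.4. Comparison with a symmetric model

**Proposition A.9.** *We have $\int\bar f(1-q)\lesssim r^3$, $\|\bar f\|_2\lesssim r^2$ and $\|q-1\|_2\lesssim r$. Moreover, every bounded measurable $\phi$ satisfies*
$$\Big|\int\phi\,(q-1)\Big|\lesssim r\,\mathcal O(\phi).\tag{10}$$
*In particular, $W_1(P,qP)\lesssim r^2$.*

*Proof.* **Step 1: the model.** Let $M_0=(\frac1{2\pi}S^1)^d\subset\mathbb R^{2d}$, with uniform measure $P_0$. All the preceding results apply to it, and we take $R$ large enough for both manifolds.

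By uniqueness and symmetry, $q_0=1$, and then $\mathbb Ef_0=0$ by (5). Translation invariance gives $\mathbb E|J_0(x)|^2\lesssim r^4$ at every $x$. Conjugating by an independent random symmetry, we can make the law of $T_0$ invariant under translations and $x\mapsto-x$. For uniform $x$, the pair $(x,T_0x)$ is then exchangeable.

**Step 2: charts.** Let $\kappa^{-d}$ be the density of $P$ with respect to volume on $M$. Multiplying the metric tensor of $M$ by $\kappa^{-2}$ gives a metric whose volume is $P$. In its normal coordinates $\xi$ at a point $x_0$, this metric is $I+O(|\xi|^2)$, and its volume density $j$ satisfies $j=1+O(|\xi|^2)$ and $\nabla j=O(|\xi|)$.

Replace $\xi_1$ by $\int_0^{\xi_1}j$, and identify the coordinate domain with a piece of $M_0$. This gives a measure-preserving chart $\Phi$ into $M_0$ such that $\kappa(x)D\Phi(x)$ is an isometry up to $O(|x-x_0|^2)$. The size of the chart and its derivative bounds are uniform in $x_0$.

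Couple the two samples so that they correspond under $\Phi$ inside the chart. For the rest of this proof, $f',T',s'$ denote the pullbacks of $f_0,T_0,s_0$. Set $w=f-\kappa f'$, so that $\mathbb Ew=\bar f$. Then
$$s(x,y)-\kappa(x)s'(x,y)=w(y)-w(x)+\Theta(x,y),\tag{11}$$
where
$$\Theta(x,y)=|x-y|-\kappa(x)|\Phi x-\Phi y|+(\kappa(y)-\kappa(x))f'(y).$$

Let $\ell=\sqrt r(\log n)^{k_0}$, with $k_0$ chosen below. Consider $|x-x_0|\le20\ell\log n$ and $|x-y|\le CR$. In coordinates, the gradients of each of the two distances agree, up to $O(R)$, with those of the norm given by its metric tensor at $x$. The two tensors differ by $O(|x-x_0|^2)$. Also, $|f'|\le R$ and $f'$ is $C$-Lipschitz. So $\Theta$ vanishes on the diagonal and is $\epsilon$-Lipschitz in each variable, with
$$\epsilon=C(\ell^2\log^2n+R).$$

Define
$$e(x)=s(x,T'x)+\kappa(x)s'(x,Tx),\qquad\theta(x)=|T'x-Tx|.$$
Evaluating (11) at $y=Tx$ and $y=T'x$ gives
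$$|w\circ T'-w\circ T-e|\le\epsilon\theta,\qquad|w-w\circ T|\le e+C\epsilon R,\tag{12}$$
as well as $w\circ T-C\epsilon R\le w\le w\circ T'+C\epsilon R$. Subtracting (11) at $(x,Tx)$ from (11) at $(x',Tx)$ gives (3) for $w$. Lemmas A.6 and A.7 therefore yield
$$(\operatorname{osc}_Bw)^2\lesssim r\langle e\rangle_{CB}+\epsilon^2r^2,\qquad\langle\theta\rangle_B^2\lesssim r\langle e\rangle_B+r^4.\tag{13}$$

**Step 3: an energy estimate.** Let $\chi(x)=(\exp(-|x-x_0|/\ell)-n^{-10})_+$. Up to additive errors $O(n^{-9})$, it satisfies $|\nabla\chi|\le\chi/\ell$ and has comparable values on balls of radius $C\ell$. These errors contribute $O(n^{-5})$ below, and we omit them. Put $\omega=\int\chi$ and
$$X=\mathbb E\int\chi e+\int\chi\bar f(1-q),\qquad Y=\mathbb E\sum_{B\in\mathcal B}P(B)\,\sup_B\chi\,\sup_{CB}w^2.$$

The maps $T'$ and $T$ send $P$ and $qP$, respectively, to the same measure on the support of $\chi$. Hence
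$$\int\big[(\chi w)\circ T'-(\chi w)\circ T\big]=\int\big((\chi w)\circ T\big)(q-1).$$
Write $L_B=\epsilon+\sup_{CB}|w|/\ell$. By (12), on $B$ the left integrand is at least
$$\tfrac9{10}\chi e-C\chi\theta L_B,$$
and the right integrand is at most
$$\chi w(q-1)+\tfrac12\chi e+C\chi R|q-1|L_B.$$
Take expectations and use $\mathbb Ew=\bar f$. By Cauchy–Schwarz, (6) and (13),
$$X\lesssim(rX+r^4\omega)^{1/2}(\epsilon^2\omega+Y/\ell^2)^{1/2}.$$
Therefore
$$X\lesssim(r^3+r\epsilon^2)\omega+rY/\ell^2.\tag{14}$$

**Step 4: closing the estimate.** Cover the support of $\chi$ by balls $B'$ of radius $\sqrt r$, with bounded overlap. Let $w_{B'}$ be the mean of $w$ against a smooth bump on $B'$. Apply Poincaré's inequality to $Aw$, and use (2) and (13). This gives
$$\frac1{P(B')}\sum_{B\cap B'\ne\emptyset}P(B)\sup_{CB}w^2\lesssim w_{B'}^2+\langle e\rangle_{CB'}+r\epsilon^2.$$
Now write $w=\bar f+(f-\bar f)-\kappa f'$ and use (9) on both manifolds:
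$$\mathbb Ew_{B'}^2\lesssim\langle\bar f^{\,2}\rangle_{B'}+r^{-1}\mathbb E\langle|J|^2\rangle_{B'}+r^3.$$
With (6), summation gives
$$Y\lesssim X+(r^3+r\epsilon^2)\omega+r^{-1}\mathbb E\int\chi|J|^2.\tag{15}$$

The implicit constants in (14) and (15) do not depend on $k_0$. Since $r/\ell^2=(\log n)^{-2k_0}$, a large fixed $k_0$ lets us absorb $X$. With this choice $\epsilon\lesssim r$, so
$$X\lesssim r^3\omega+r^{-1}\mathbb E\int\chi|J|^2.$$

Let $x_0$ run over a maximal $\ell$-separated set $\{x_a\}$. The weights $\chi_a$ have bounded sum, and $\chi_a\ge c$ on $B(x_a,4\ell)$. By (9),
$$\sum_aX_a\lesssim r^3.\tag{16}$$
This and (6) prove the first three claims.

**Step 5: proof of (10).** By (7) and $\|q-1\|_2\lesssim r$, we may replace $\phi$ by $A\phi$. Its Lipschitz constants $\lambda_B$ on the balls $CB$ satisfy $\sum_BP(B)\lambda_B^2\le C\mathcal O(\phi)^2/r^2$. Since $\mathbb E\mu=P$,
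$$\int A\phi\,(1-q)=\mathbb E\int(A\phi\circ T-A\phi)\,q.$$
Replacing the last $q$ by $1$ costs $\tilde O(r\mathcal O(\phi))$.

Take a partition of unity $\zeta_a$ subordinate to the balls $B(x_a,2\ell)$, with $|\nabla\zeta_a|\le C/\ell$. Put
$$F_a(x,y)=\tfrac12(\zeta_a(x)+\zeta_a(y))(A\phi(y)-A\phi(x)).$$
These functions sum to $A\phi(y)-A\phi(x)$, and each is antisymmetric. By exchangeability in Step 1, $\mathbb E\int F_a(x,T_a'x)=0$, up to a negligible multiple of $\mathcal O(\phi)$.

On $B$ we have $|F_a(x,Tx)-F_a(x,T'_ax)|\le C\lambda_B\theta_a(x)$, and the left side vanishes outside $B(x_a,3\ell)$. By Cauchy–Schwarz, (13) and (16), the total expected difference is $\tilde O(r^{-1}\mathcal O(\phi)\cdot r^2)$. $\square$

### A.5. Proof of Theorem 3.1

**Lemma A.10.** *$\mathbb E\,\mathcal W_m(g^*)\le\mathbb EW_1(\mu,qP)+\tilde O(r^3+rn/m)$.*

*Proof.* Let $\nu$ be the empirical measure of $m$ independent draws from $P$, with $\nu=P$ if $m=\infty$. Let $F$ be a 1-Lipschitz maximizer of $\int F\,d(\nu-\mu)$. Put $u=f-F$ and
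$$v(x)=\max\{u(y)-s(x,y):\ y\in S,\ |y-x|\le2R\}.$$
Then $u\circ T\le v\le u$, and $v(x)$ is at most the largest value $u(y)$ in its definition. If $|x-x'|\le r$, then $v(x')\ge u(Tx)-s(x',Tx)$. So Lemma A.6 applies with $e=v-u\circ T$ and $\epsilon=0$. Writing $\mathcal D=\int eq$, we obtain
$$\mathcal O(v)^2\lesssim r\mathcal D.$$
Since $v\le u$ and $\int u\,d\mu=\int vq-\mathcal D$,
$$W_1(\mu,\nu)\le W_1(\mu,qP)+\int f\,d(\nu-qP)+\int v(q-1)+\int v\,d(P-\nu)-\mathcal D.\tag{17}$$
The second term has mean $\int\bar f(1-q)\lesssim r^3$. The third is $\tilde O(r\mathcal O(v))$ by (10).

We claim that the fourth is at most $\Xi\,\mathcal O(v)$, where $\mathbb E\Xi^2\lesssim n/m$. Decompose
$$v=\sum_B\varphi_B(v-\langle v\rangle_B)+Av.$$

Condition on $S$. Within $B$, each superlevel set of $v$ is a union of $\tilde O(1)$ sets of the form $\{x:|x-y|\le2R,\ s(x,y)<t_y\}$. For each $y$ these sets are nested, so the unions form a class of VC dimension $\tilde O(1)$, which contains $B$. Let $\xi_B$ be the supremum of $|\int_E\varphi_B\,d(P-\nu)|$ over $E$ in this class.

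The maximal inequality for VC classes with envelope $\mathbf 1_B$ gives $\mathbb E\xi_B^2\lesssim P(B)/m$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). By integration over levels, the first part of $v$ contributes at most
$$C\,\mathcal O(v)\Big(\sum_B\xi_B^2/P(B)\Big)^{1/2}.$$
There are at most $n$ balls, so this has the claimed size.

The function $Av$ lies in a fixed space of dimension at most $n$ that contains the constants. Choose a basis $(\phi_i)$ of its mean-zero part with orthonormal gradients. The $i$th positive eigenvalue of the $P$-weighted Laplacian is at least $ci^{2/d}$, so the min-max principle gives
$$\mathbb E\sum_i\Big(\int\phi_i\,d(P-\nu)\Big)^2=\frac1m\sum_i\|\phi_i\|_2^2\le\frac Cm\sum_{i\le n}i^{-2/d}\le\frac{Cnr^2}m.$$
Together with $\|\nabla Av\|_2\le C\mathcal O(v)/r$, this proves the claim.

The last three terms of (17) thus sum to at most
$$\tilde O\big((r+\Xi)\sqrt{r\mathcal D}\big)-\mathcal D\lesssim r^3+r\Xi^2.$$
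Taking expectations finishes the proof. $\square$

**Lemma A.11.** *There are $\eta>0$ with $1/\eta\lesssim1$ and a random variable $Z_0$ with $\mathbb EZ_0\lesssim r^3$ such that, for all $g\in\mathcal G_K$,*
$$W_1(\mu,P^g)\ge W_1(\mu,qP)+\eta\,\psi(W_1(P,P^g))-Z_0.$$

*Proof.* Write $Q=P^g$. Let $\Pi$ be the nearest-point projection onto $M$, defined on a small fixed tube.

*Regularity of nearby generators.* There is $\varepsilon_0>0$ such that, whenever $W_1(P,Q)\le\varepsilon_0$, the measure $Q$ lives in the tube and $\Pi\sharp Q=hP$ with $\|h\|_{C^3}\le C$.

Indeed, suppose $W_1(P,P^{g_k})\to0$. Along a subsequence, $g_k$ converges in $C^3$ to an embedding that induces $P$, hence to a diffeomorphism onto $M$. Eventually the maps $\Pi\circ g_k$ are diffeomorphisms with bounded $C^4$ norms and Jacobians bounded below. The assertion follows by contradiction.

Assume first that $W_1(P,Q)\le\varepsilon_0$. Put
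$$\sigma(z)=|z-\Pi z|,\qquad a=\int\sigma\,dQ,\qquad b=W_1(P,hP).$$
Then $\psi(W_1(P,Q))\le\psi(a+b)\le2\psi(a)+2\psi(b)$. Both $h$ and its weighted Laplacian are $C$-Lipschitz. Testing $(h-1)P$ against them gives
$$\|h-1\|_2^2+\|\nabla h\|_2^2\le Cb.\tag{18}$$

*A tilted critic.* Choose a 1-Lipschitz $\phi$ with $\int\phi(h-1)=b$. For $0\le t\le1/4$, define a 1-Lipschitz function on $\mathbb R^D$ by
$$F(z)=\min_{y\in S}\{|z-y|+f(y)+t\phi(y)\}.$$
We claim that, with $x=\Pi z$,
$$F(z)\ge f(x)+t\phi(Tx)-\Gamma_t(x)+c\min\{\sigma,\sigma^2/R\}-CR^3.\tag{19}$$

Fix $y\in S$ and let $\tau=|x-y|$. Since $z-x$ is normal to $M$,
$$|z-y|^2\ge\tau^2+\sigma^2-C\sigma\tau^2.$$
If $\tau\le5R$, use $C\sigma\tau^2\le\sigma^2/2+C\tau^4$ to get
$$|z-y|\ge\tau+c\min\{\sigma,\sigma^2/R\}-CR^3.$$
In this case $\tau+f(y)+t\phi(y)\ge f(x)+t\phi(Tx)-\Gamma_t(x)$ by the definition of $\Gamma_t$.

If $\tau>5R$ and the tube is thin enough, then $|z-y|\ge(\tau+\sigma)/2$. In this case
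$$f(y)+t\phi(y)\ge f(x)+t\phi(Tx)-R-(\tau+R)/4.$$
Both cases give (19).

On $S$ we have $F\le f+t\phi$. Also,
$$\int f\,d\mu=\int fq-W_1(\mu,qP),\qquad\int\phi\,d\mu=\int(\phi\circ T)q.$$
Integrate (19), using Lemma A.7 and Jensen's inequality:
$$W_1(\mu,Q)-W_1(\mu,qP)\ge\int f(h-q)+t\int(\phi\circ T)(h-q)+\frac{cr}R\psi(a)-\tilde O(rt^2+r^3).$$

By Proposition A.9 and (18),
$$\int(\phi\circ T)(h-q)\ge b-W_1(P,qP)-R\|h-q\|_1\ge b/2-\tilde O(r^2).$$
Choose $t=\eta_1b/(r+b)$, with $\eta_1$ a sufficiently small inverse power of $\log n$. The terms involving $t$ then sum to at least $\frac14\eta_1\psi(b)-\tilde O(r^3)$.

*The remaining term.* Let $N=\|f\|_{-1}$. Lemma A.8 and Proposition A.9 give $\mathbb EN^2\lesssim r^4$. Apply (18) and Young's inequality, separately for $b\le r$ and $b>r$:
$$\Big|\int f(h-1)\Big|\le CN\sqrt b\le\tfrac18\eta_1\psi(b)+\tilde O(r^{1/3}N^{4/3}+N^2).$$
The lemma therefore holds for these generators with
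$$Z_0=-\int f(1-q)+C(\log n)^C\big(r^3+r^{1/3}N^{4/3}+N^2\big).$$
The first term has nonpositive mean by (5), so $\mathbb EZ_0\lesssim r^3$.

If instead $W_1(P,Q)>\varepsilon_0$, the triangle inequality suffices. Indeed, $W_1(\mu,qP)\le R$, $W_1(P,qP)\lesssim r^2$ and $Z_0\ge-R$. On the discarded event, let $Z_0$ be a large constant. $\square$

*Proof of Theorem 3.1.* By convexity, $\mathcal W_m(g)\ge W_1(\mu,P^g)$. For $\Lambda\ge1/\eta$, Lemma A.11 gives
$$Z\le Z_0+\mathcal W_m(g^*)-W_1(\mu,qP).$$
Lemma A.10 then proves (i).

As in Mbacke et al. (2023), replacing one training point changes each $\mathcal W_m(g)$ by at most $\Delta/n$. Thus $Z$ has bounded differences $2\Delta/n$. By McDiarmid's inequality, $Z\le\mathbb EZ+\Delta\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. Integrating over $\rho$ and using the convexity of $\psi$ proves (ii). $\square$

*Proof of Corollary 3.2.* Coupling the fake samples point by point gives
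$$\mathcal W_m(g)\le\mathcal W_m(g^*)+W_1(P^*,P^g).$$
The Gibbs posterior minimizes $\mathbb E_\rho\mathcal W_m+\mathrm{KL}(\rho\|\pi)/\lambda$. So in both cases $\mathbb E[\mathcal W_m(\hat g)-\mathcal W_m(g^*)]\le\alpha$. By Jensen's inequality,
$$\psi\big(\mathbb EW_1(P^*,P^{\hat g})\big)\le\Lambda(\alpha+\mathbb EZ).$$
Apply Theorem 3.1(i), invert $\psi$, and use $n/m\le\sqrt{n/m}$. $\square$

### A.6. Proof of Theorem 3.3

Let $x_*$ maximize $|x|$ on $M$, and let $U(x)$ be the component of $-x$ normal to $M$. Then $U(x_*)=-x_*\ne0$, and
$$U(x_*)\cdot(y-x_*)\ge\tfrac12|y-x_*|^2\qquad\text{for all }y\in M.$$
The ratio $U(x)\cdot(y-x)/|y-x|^2$ is bounded on $M\times M$. It is at least $1/4$ for all $y$ when $x$ is close to $x_*$. Near the diagonal this follows from continuity of the second fundamental form, and elsewhere from compactness.

Let $\zeta\ge0$ be a nonzero smooth bump supported in this neighborhood of $x_*$, and put $V=\zeta U$. Choose $a_0$ small enough that $\Pi(x+aV(x))=x$ for $a\le a_0$. Then the $g_a$ are embeddings, and testing against $\operatorname{dist}(\cdot,M)$ gives
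$$W_1(P,P^{g_a})\ge a\int|V|.\tag{20}$$

For $x,y\in M$ at distance $\tau>0$, expanding the square gives
$$(1-Ca)\tau\le|x+aV(x)-y|\le\tau-\tfrac14a\zeta(x)\tau+Ca^2/\tau.$$
Put $\mathcal L(a)=\mathcal W_m(g_a)$. The left inequality implies $\mathcal L(a)\ge(1-Ca)\mathcal L(0)$.

Integrate the right inequality against an optimal plan for $a=0$. Its fake marginal has expectation $P$, and $\tau\ge\operatorname{dist}(x,S)$. Hence
$$\mathcal L(a)\le\mathcal L(0)-\frac a4\int\zeta\operatorname{dist}(\cdot,S)+Ca^2\int\frac1{\operatorname{dist}(\cdot,S)}\le\mathcal L(0)-car+\frac{Ca^2}r.$$
The last step holds for every sample, because $P(\operatorname{dist}(\cdot,S)\le t)\le Cnt^d$.

Taking $a$ to be a small multiple of $r^2$ shows that $\mathcal L(\hat a)\le\mathcal L(0)-cr^3$. Combined with the lower bound on $\mathcal L$, this gives
$$\hat a\ge cr^3/\mathcal L(0).$$
For $d\ge3$ and $m\ge n$, the empirical rate of Dudley (1969) gives $\mathbb E\mathcal L(0)\le Cr$. By Jensen's inequality, $\mathbb E\hat a\ge cr^2$. Inequality (20) completes the proof. $\square$
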